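# Spurious change-points in Bayesian sieve regression and the penalties that remove them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian regression with a piece-wise smooth mean and an independent sieve prior on each segment. For splines of order $r\ge2$ with equally spaced knots and no minimal segment length, the posterior number of change-points is of order $n^{1/(2r+1)}$ up to log-factors. This holds for every piece-wise $C^{r+1}$ truth that is not piece-wise polynomial of degree below $r$. With a minimal segment length, we determine where the spurious change-points go. In that setting we also give conditions on a monotone jump penalty that are necessary, and under a continuity assumption sufficient, for the number of change-points to be consistent on a piece-wise Hölder class. Such a penalty exists if and only if the smoothness exceeds $1/2$. For general nested sieves with independent coefficients, the number is inconsistent at some smooth truth, and for polynomial sieves at a generic $C^\infty$ truth.

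*MSC:* 62G08, 62G10, 62G20

*Keywords:* Change-point; Piece-wise smooth; Sieve; Posterior inconsistency; Non-local prior

## 1. Introduction

Bayesian inference on the number of change-points is well understood in the piece-wise constant model. Lian (2010) proved that the posterior of this number is consistent when an upper bound for it is known; see Du et al. (2016) and Guha and Datta (2021) for related results with parametric segments. The reason is that a superfluous change-point costs a power of $n$ in marginal likelihood and hardly improves the fit.

This paper concerns the piece-wise smooth model

$$y_i=s_0(t_i)+\sigma\varepsilon_i,\qquad s_0(t)=\sum_{j=0}^{p_0}s_j^0(t)\mathbf 1(\tau_j^0<t\le\tau_{j+1}^0),\qquad i=1,\dots,n. \tag{1}$$

Here $t_i=i/(n+1)$, the $\varepsilon_i$ are independent $N(0,1)$, and $\sigma$ is known, so we take $\sigma=1$. The number $p_0$, the locations $0=\tau_0^0<\dots<\tau_{p_0+1}^0=1$ and the smooth functions $s_j^0$ are unknown.

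A natural prior first draws a segmentation. It then draws, independently on each segment, a series with a random number of terms. Such sieve priors adapt to unknown smoothness (de Jonge and van Zanten, 2012; Arbel et al., 2013; Shen and Ghosal, 2015). Yi and Wang (2017) studied a sieve prior for (1). Under their assumptions, they report nearly optimal contraction rates and posterior consistency of the number of change-points. Only the opening pages of their paper were available to us, and we make no claim about its precise hypotheses.

We ask when a sieve posterior can be trusted to count change-points. The difficulty is that a superfluous change-point lets the series change on both sides of it, and this can be worth much more than a power of $n$. Our contributions are as follows.

1. For spline sieves of order $r$ with equally spaced knots and no minimal segment length, the posterior number of change-points is $n^{1/(2r+1)+o(1)}$ at **every** piece-wise $C^{r+1}$ truth whose $r$th derivative is not identically zero (Theorem 3.1). With a minimal length, the posterior segmentation solves an explicit variational problem, whose solution is typically not the true segmentation (Theorem 3.2).
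2. For the same sieves with a minimal length, we characterize the monotone jump penalties that restore consistency on piece-wise Hölder classes (Theorem 3.3). Sufficiency needs a mild continuity assumption. One fixed penalty works for all smoothness levels in $(1/2,r]$, and none works at or below $1/2$.
3. The failure is not confined to splines. It occurs along a subsequence for arbitrary nested sieves of smooth functions with independent coefficients (Theorem 3.5). For the Legendre sieve it occurs along the whole sequence at $s_0(t)=1/(1+15t)$ (Proposition 3.6).

The closest negative results we know concern mixtures. Miller and Harrison (2014) proved inconsistency of the number of clusters under priors with infinitely many components, and Cai et al. (2021) treated misspecified components. Here the true number has positive prior probability, and the model with that number already estimates $s_0$ at a nearly optimal rate. Ghosal et al. (2008) give general results on nonparametric model selection, based on comparing contraction rates. Our competing models have the same rate, so their marginal likelihoods must be compared more finely. Ročková and Rousseau (2021) show that sieve priors do not adapt spatially, which is one of two mechanisms at work below. The other is a statistical version of the domain argument of Imry and Ma (1975).

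We also use the spline error expansion of Barrow and Smith (1978), a category argument in the manner of Freedman (1965), and the idea of non-local priors (Johnson and Rossell, 2010), which Jiang et al. (2018) applied to change-points.

Section 2 defines the priors and Section 3 states the results. Section 4 discusses their limitations, and Section 5 contains the proofs.

## 2. Sieve priors for the piece-wise smooth model

Fix an integer $r\ge2$ and a minimal length $\delta\in[0,1/2)$. We always assume that $\tau^0_{j+1}-\tau^0_j>\delta$, that $s_j^0$ is continuous on $[\tau_j^0,\tau_{j+1}^0]$, and that the jumps $\Delta_j^0=s_j^0(\tau_j^0)-s_{j-1}^0(\tau_j^0)$ are non-zero. The case $p_0=0$ is allowed.

Let $\nabla_u^r$ denote the $r$th difference with step $u$. For $0<\beta\le r$, a continuous function on an interval belongs to $H^\beta$ if $|\nabla_u^rf|\le Lu^\beta$ for some $L$, wherever the difference is defined. For non-integer $\beta$ this is the usual Hölder class. We write $\mathcal H^\beta(\delta)$ and $\mathcal C^{r+1}(\delta)$ for the sets of truths whose pieces are in $H^\beta$ and $C^{r+1}$, respectively, on their closed segments.

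Let $B$ be the cardinal B-spline of order $r$, supported on $[0,r]$. Divide a segment $I=(a,a']$ into $k$ *cells* of length $h=|I|/k$. A spline on $(I,k)$ is a function

$$\sum_{l=1-r}^{k-1}\theta_l\,B\big((t-a)/h-l\big),\qquad t\in I. \tag{2}$$

The sieve prior $\Pi$ is generated in three steps.

- Draw $p\sim\pi$. Given $p$, draw $\tau=(\tau_1,\dots,\tau_p)$ uniformly among the configurations whose segments $I_j=(\tau_j,\tau_{j+1}]$, with $\tau_0=0$ and $\tau_{p+1}=1$, are all longer than $\delta$.
- Draw $k_0,\dots,k_p$ independently from $\lambda$.
- On each $(I_j,k_j)$ use (2), with independent coefficients of density $\varphi$.

We write $s$ both for the parameter and for the resulting function. Its jump at $\tau_j$ is $\Delta_j(s)$.

Call a law $\lambda$ on $\{1,2,\dots\}$ *regular* if

$$|\log\lambda(k)+b\log k!-k\log\nu|\le A\log(k+1)$$

for constants $A,\nu>0$ and $b\ge0$, with $\nu<1$ if $b=0$. Shifted geometric, negative binomial and Poisson laws are regular.

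**Assumption 2.1.** The law $\lambda$ is regular. The density $\varphi$ is positive and locally Lipschitz, and $\varphi(\theta)\le A\exp(-|\theta|^{1/A})$ for some $A$. If $\delta=0$, the law of $p+1$ is regular. If $\delta>0$, then $\pi(p)>0$ exactly when $(p+1)\delta<1$.

A *penalty* is a sequence of non-increasing functions $Q_n:[0,\infty)\to[0,\infty]$. It defines the prior

$$d\Pi_n(s)\propto e^{-\mathrm{pen}(s)}d\Pi(s),\qquad \mathrm{pen}(s)=\sum_{j=1}^pQ_n(|\Delta_j(s)|). \tag{3}$$

The choice $Q_n\equiv0$ gives $\Pi$ itself, and $Q_n\equiv\alpha\log n$ multiplies $\pi(p)$ by the usual complexity factor $n^{-\alpha p}$. We call these penalties, with fixed $\alpha\ge0$, *standard*. Non-local priors and lower bounds on the jump sizes are also of the form (3).

Let $\mathcal D_n$ be the data and $\|f\|_n^2=n^{-1}\sum_if(t_i)^2$. The posterior *concentrates on* $A_n$ if $\Pi_n(A_n|\mathcal D_n)\to1$ in probability. The number of change-points is *consistent at* $s_0$ if the posterior concentrates on $\{p=p_0\}$.

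## 3. Main results

Assumption 2.1 is in force in Theorems 3.1–3.3 and Corollary 3.4.

**Theorem 3.1.** *Let $\delta=0$ and let the penalty be standard. Let $s_0\in\mathcal C^{r+1}(0)$, and suppose that some piece $s_j^0$ is not a polynomial of degree less than $r$. Then the posterior concentrates on the set where $\|s-s_0\|_n\le n^{-r/(2r+1)}\log^2n$ and*

$$n^{1/(2r+1)}(\log n)^{-6r-13}\le p\le n^{1/(2r+1)}\log^2n .$$

Thus the function is estimated at a nearly optimal rate for smoothness $r$. Yet the number of change-points is as large as the total number of parameters, up to log-factors. For example, with cubic splines and $s_0(t)=\sin t$, the posterior reports $n^{1/9+o(1)}$ change-points.

The mechanism is as follows. Shifting $m$ consecutive knots by half a cell needs four new change-points and costs $O(\log n)$ in log marginal likelihood. It also changes the fit by a random amount that grows like $\sqrt m$. Every long segment therefore contains a block where the shift pays.

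A minimal length bounds $p$, but does not make it consistent. Define

$$J(\tau)=\sum_{j=0}^p|I_j|^{\frac{2r}{2r+1}}\Big(\int_{I_j}\big(s_0^{(r)}\big)^2\Big)^{\frac1{2r+1}},$$

where the derivative is taken piece by piece. Let $\mathcal T$ be the set of configurations that contain all true change-points and have all segments longer than $\delta$. Put $J^*=\inf_{\mathcal T}J$.

**Theorem 3.2.** *Let $\delta>0$, let the penalty be standard, and let $s_0\in\mathcal C^{r+1}(\delta)$. For every $\eta>0$, the posterior concentrates on configurations that have a point within $\eta$ of each true change-point and satisfy $J(\tau)\le J^*+\eta$. In particular:*

*(a) If some true segment is longer than $2\delta$ and $|s_0^{(r)}|$ is not constant on its middle part $(\tau_j^0+\delta,\tau_{j+1}^0-\delta)$, the posterior concentrates on $\{p>p_0\}$.*

*(b) If $p_0=0$ and $|s_0^{(r)}|$ is constant on no interval, the posterior concentrates on $\{p+1\ge1/(2\delta)\}$.*

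We next determine which penalties repair the method. For $\beta\in[1/2,r]$ put

$$k_n=(n/\log n)^{\frac1{2\beta+1}},\qquad \kappa_n=k_n\sqrt{\frac{\log n}{n}}=\Big(\frac{\log n}{n}\Big)^{\frac{2\beta-1}{4\beta+2}},$$

and consider the conditions

$$\frac{Q_n(M\kappa_n)}{k_n\log n}\to\infty\quad\text{for every }M>0, \tag{C1}$$

$$\frac{Q_n(x)}{\sqrt{n\log n}}\to0\quad\text{for every }x>0. \tag{C2}$$

**Theorem 3.3.** *Let $\delta>0$, and in (a)–(c) let $1/2\le\beta\le r$.*

*(a) If (C1) fails, there is $s_0\in\mathcal H^\beta(\delta)$ with $p_0=0$ such that $\Pi_n(p=0|\mathcal D_n)\to0$ in probability along a subsequence.*

*(b) If (C2) fails, there is a step function with $p_0=1$ such that $\Pi_n(p=0|\mathcal D_n)\to1$ in probability along a subsequence.*

*(c) Suppose that (C1) and (C2) hold, and that*

$$\frac{1+Q_n(x_n)}{1+Q_n(x)}\to1\quad\text{whenever }x_n\to x>0. \tag{4}$$

*Then the number of change-points is consistent at every $s_0\in\mathcal H^\beta(\delta)$.*

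*(d) If $0<\beta\le1/2$, no penalty gives consistency at every $s_0\in\mathcal H^\beta(\delta)$.*

**Corollary 3.4.** *Let $\delta>0$ and $1/2<\beta\le r$. For the following penalties, consistency at every $s_0\in\mathcal H^\beta(\delta)$ is equivalent to the stated condition.*

| Penalty | Condition |
|---|---|
| $Q_n\equiv a_n$ | $k_n\log n\ll a_n\ll\sqrt{n\log n}$ |
| $Q_n=\infty$ on $[0,x_n)$ and $0$ elsewhere | $\kappa_n\ll x_n\ll1$ |
| $Q_n(x)=x^{-\gamma}$, $\gamma>0$ | $\gamma(\beta-1/2)>1$ |

*The single prior with $Q_n(x)=e^{1/x}$ gives consistency, and contraction in $\|\cdot\|_n$ at rate $(\log n/n)^{\beta/(2\beta+1)}$, for all $\beta\in(1/2,r]$.*

At $\beta=1/2$ even a known lower bound on the jumps does not help. If the prior excludes jumps smaller than a fixed $x$, then (C1) fails. By part (a), there is a continuous truth for which, along a subsequence, the posterior reports a jump of size at least $x$.

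Finally we turn to general nested sieves. Let $\psi_1,\psi_2,\dots$ be linearly independent functions on $[0,1]$, and replace (2) by

$$\sum_{l=1}^k\theta_l\,\psi_l\big((t-a)/|I|\big). \tag{5}$$

**Theorem 3.5.** *Let $q\ge1$ be an integer and let all $\psi_l\in C^q[0,1]$. Let $\lambda$ be any law with unbounded support. Let the $\theta_l$ be independent with bounded, continuous, positive densities, which may depend on $l$ but not on $k$. Let $0\le\delta<1/2$ and $\pi(0),\pi(1)>0$, and let the penalty be standard. Then there is $s_0\in C^q[0,1]$ with*

$$\liminf_{n\to\infty}\mathbb E_{s_0}\Pi_n(p=0|\mathcal D_n)=0. \tag{6}$$

*If the span of the $\psi_l$ is dense in $C^q[0,1]$, then (6) holds on a dense $G_\delta$ subset of $C^q[0,1]$. If these assumptions hold for every $q$, as for polynomials, then (6) holds on a dense $G_\delta$ subset of $C^\infty[0,1]$.*

**Proposition 3.6.** *In (5), let $\psi_l$ be the orthonormal Legendre polynomial of degree $l-1$ on $[0,1]$. Suppose that Assumption 2.1 holds, that $\delta<1/5$, and that the penalty is standard. If $s_0(t)=1/(1+15t)$, then for some $c>0$, with probability tending to one,*

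$$\Pi_n(p=0|\mathcal D_n)\le\exp(-c\log^2n).$$

## 4. Discussion

Under a standard penalty, a posterior change-point may mark a change in the best local resolution or knot position, with no discontinuity in $s_0$. Contraction of the function does not rule this out. For spline sieves with a minimal length, Corollary 3.4 gives a remedy that needs neither the smoothness nor the jump sizes.

The barrier at $\beta=1/2$ belongs to the priors (3) and not to model (1). Differences of local averages, compared with a slowly vanishing threshold, count the jumps consistently for every $\beta>0$.

The results are asymptotic. The logarithmic exponents in Theorem 3.1 are not optimized, and its lower bound is not informative at practical sample sizes. Theorems 3.1–3.3 concern equally spaced knots within segments, and Theorem 3.5 gives failure only along a subsequence. We do not treat free-knot splines, Gaussian process priors or an unknown noise level.

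## 5. Proofs

Write $\ell=\log n$, $\langle f,g\rangle=\sum_if(t_i)g(t_i)$ and $\|f\|^2=\langle f,f\rangle=n\|f\|_n^2$. The norm $\|f\|_U$ uses only the design points in $U$. Positive constants $c,C$ may change from line to line. They may depend on the prior, on $s_0$ and on a fixed tolerance $\eta$, but not on $n$, which is always large. "Whp" means with probability tending to one. In Sections 5.1–5.5, "polynomial" means a polynomial of degree less than $r$.

### 5.1. Approximation by splines

We use the following standard facts.

**(F1)** The B-splines are Lipschitz, non-negative and sum to one. The $r$ of them that do not vanish on a cell form a basis of the polynomials there. Their coefficients are therefore at most $C$ times the supremum norm of the spline on that cell.

**(F2)** If $U\subset[0,1]$ is an interval with $n|U|\ge C$, every polynomial $g$ satisfies $g(t)^2\le C\|g\|_U^2/(n|U|)$ for all $t$ within distance $2|U|$ of $U$. This is equivalence of norms after rescaling.

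**(F3)** Let $X$ be the design matrix of $(I,k)$, and let $G_k$ be the Gram matrix in $L_2[0,k]$ of the functions $B(\cdot-l)$. By (F1), the eigenvalues of $G_k$ lie in $[c,C]$. Riemann sums and bandedness give $X^\top X=(n+1)hG_k+O(1)$ in operator norm.

**(F4)** By Whitney's theorem, $f\in H^\beta$ is uniformly within $CL|U|^\beta$ of a polynomial on each subinterval $U$. By Marchaud's inequality, uniformly bounded functions on $[0,1]$ with a common $H^\beta$ constant are equicontinuous. See DeVore and Lorentz (1993).

**(F5)** If $f$ is uniformly within $\zeta$ of a spline on each union of at most $r$ consecutive cells, it is uniformly within $C\zeta$ of a spline on $(I,k)$. To see this, take the coefficient of each B-spline from the approximant on its support, and use (F1). In particular, $f\in H^\beta$ is within $CLh^\beta$ of a spline.

**(F6)** If two matrices $X,X'$ of the same size have full column rank and singular values at least one, the projections onto their ranges differ by at most $2\|X-X'\|_{\rm op}$.

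Call $f\in H^\beta$ *nondegenerate* on a closed interval $U_0$ if, on each subinterval $U$, its uniform distance from the polynomials is at least $c|U|^\beta$. Taking an $r$th difference shows that this holds with $\beta=r$ when $f\in C^r$ and $f^{(r)}$ has no zero in $U_0$.

**Lemma 5.1.** *(a) Let $f$ be nondegenerate on $U_0$. Then $\|f-g\|_U^2\ge cn|U|^{2\beta+1}$ for every polynomial $g$ and every interval $U\subset U_0$ with $n|U|\ge C$. If $g$ is piece-wise polynomial with at most $k\le n^{3/4}$ pieces, then $\|f-g\|_{U_0}^2\ge cnk^{-2\beta}$.*

*(b) For every $\beta\in(0,r]$ there is $f\in H^\beta$ on $[0,1]$ that vanishes on $[1/2,1]$ and is nondegenerate on $[1/8,1/4]$.*

**Proof.** (a) Subtract from $f$ its Whitney polynomial on $U$, divide by $|U|^\beta$, and rescale $U$ to $[0,1]$. By (F4), the resulting functions $F_U$ form a relatively compact set in $C[0,1]$. This set is at positive distance from the polynomials.

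If the first claim failed, there would be a sequence with $n|U|\to\infty$, and polynomials $g_U$, such that the mean square of $F_U-g_U$ over the rescaled design tends to zero. By (F2) the $g_U$ are bounded. Along a subsequence, $F_U$ and $g_U$ converge uniformly, and Riemann sums show that their limits agree. This is a contradiction.

For the second claim, sum over the pieces of length at least $|U_0|/(2k)$. They cover at least half of $U_0$.

(b) Take $f=\chi W$, where $\chi$ is smooth, equals one on $[1/8,1/4]$ and vanishes on $[1/2,1]$. For $\beta=r$ let $W(t)=t^r$. For $\beta<r$ let $W(t)=\sum_{j\ge0}q^{-j\beta}\cos(2\pi q^jt)$, with $q$ a large even integer. The $j$th term of $f$ has $r$th difference at most $Cq^{-j\beta}\min\{1,(q^ju)^r\}$, so $f\in H^\beta$.

Let $u=q^{-j}/2$ and let $t$ be a multiple of $u$. In $\nabla_u^rW(t)$, the terms after the $j$th vanish and the $j$th has modulus $2^rq^{-j\beta}$. The earlier terms total at most $\pi^rq^{-j\beta}/(q^{r-\beta}-1)\le q^{-j\beta}$. Hence $|\nabla_u^rW(t)|\ge q^{-j\beta}$. Given $U$, use the least $j$ with $(r+1)u\le|U|$. ∎

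Let $\omega$ be the 1-periodic extension from $[0,1]$ of the $r$th Bernoulli polynomial divided by $r!$, and put $c_r=\int_0^1\omega^2$. The function $\omega$ has mean zero and a non-zero first Fourier coefficient. Moreover, $x^r/r!-\omega(x)$ is a spline of order $r$ with integer knots. The next lemma is a discrete, quantitative form of the expansion of Barrow and Smith (1978).

**Lemma 5.2.** *Let $f\in C^{r+1}[a,a']$, $I=(a,a']$ and $h=|I|/k\ge n^{-1/2}$. Put $z=nh^{2r+1}$ and $v(t)=h^rf^{(r)}(t)\,\omega((t-a)/h)$. Then $f=g+v+w$, where $g$ is a spline on $(I,k)$ and $\|w\|_\infty\le Ch^{r+1}$. If $\rho$ is the least squares residual of $(f(t_i))_{t_i\in I}$ on these splines, then*

$$\|\rho-v\|_I^2\le Cz,\qquad \|\rho\|_I^2=\|v\|_I^2+O(z)=c_rnh^{2r}\int_I(f^{(r)})^2+O(z).$$

*The constants depend only on $r$ and a bound for the $C^{r+1}$ norm of $f$.*

**Proof.** By Taylor's formula and the spline property of $x^r/r!-\omega(x)$, the function $f-v$ is within $Ch^{r+1}$ of a spline on any $r$ consecutive cells. Now (F5) gives $g$.

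The B-splines sum to one and $\omega$ is periodic with mean zero, so $\int_{\mathbb R}\omega B=0$. The inner product of $v$ with a B-spline supported in $[a,a']$ is therefore $O(h^r(1+nh^2))=O(nh^{r+2})$. For the at most $2r$ other B-splines it is $O(nh^{r+1})$. By (F3), the projection $P$ onto the splines satisfies

$$\|Pv\|_I^2\le \frac{C}{nh}\big(n^2h^{2r+2}+kn^2h^{2r+4}\big)\le Cz .$$

Also $\rho=(\mathrm{Id}-P)(v+w)$, with $\|w\|_I^2\le Czh$ and $\|v\|_I^2\le Cz/h$. This proves the two comparisons between $\rho$ and $v$. Finally, on each cell $U$ we have $\|v\|_U^2=c_rnh^{2r}\int_U(f^{(r)})^2+O(zh)$, and there are at most $1/h$ cells. ∎

### 5.2. Marginal likelihoods

Define

$$\Lambda(s)=\exp\{\langle\varepsilon,s-s_0\rangle-\tfrac12\|s-s_0\|^2\},\qquad \mathcal M(A)=\int_A\Lambda\, e^{-\mathrm{pen}}\,d\Pi .$$

Write $\mathcal M$ for the integral over all parameters, so that $\Pi_n(A|\mathcal D_n)=\mathcal M(A)/\mathcal M$.

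Let $d=d(s)=\sum_jk_j$. Both $p$ and the $k_j$ have exponential moments, so $\Pi(d>x)\le Ce^{-cx}$. Since $\mathbb E\mathcal M(A)\le\Pi(A)$, Markov's inequality gives

$$\mathcal M(d>x_n)\le e^{-cx_n}\quad\text{whp, whenever }x_n\to\infty. \tag{7}$$

On $\mathcal F=\{d\le n^{3/4}\}$ define, with $b$ the exponent of $\lambda$,

$$H(d)=\tfrac d2\log\tfrac nd+bd\log d,\qquad \mathcal E(s)=\tfrac12\|s-s_0\|^2+H(d).$$

Note that $d\ell/8\le H(d)\le Cd\ell$ on $\mathcal F$.

**Lemma 5.3.** *Let $\delta\ge0$. Let $s_n\in\mathcal F$ be deterministic, with uniformly bounded coefficients and all segments longer than a fixed $\delta'>\delta$. For every $\eta>0$, whp,*

$$\log\mathcal M\ge-(1+\eta)\mathcal E(s_n)-\sum_jQ_n\big((|\Delta_j(s_n)|-2/n)_+\big)-C\ell .$$

**Proof.** Keep $p$ and the $k_j$ fixed. Let $A_n$ be the set obtained by moving each location by at most $n^{-3}$, the first and last $r$ coefficients of each segment by at most $1/n$, and the other coefficients by at most $\sqrt{d/n}$.

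On $A_n$ the jumps change by at most $2/n$. At most $p$ design points change segment, so $\|s-s_n\|^2\le Cd$. Assumption 2.1 gives $\log\Pi(A_n)\ge-H(d)-C(d+\ell)$.

Put $D=\|s_n-s_0\|+C\sqrt d$. By Jensen's inequality, the logarithm of the prior average of $\Lambda$ over $A_n$ is at least $\xi-D^2/2$, where $\xi$ is a centred normal variable of variance at most $D^2$. Whp $\xi\ge-D\sqrt\ell$. Young's inequality and $d=o(H(d))$ complete the proof. ∎

**Lemma 5.4.** *Let $\delta>0$ and $0<\eta<1$. Whp, for all measurable $A$,*

$$\mathcal M(A)\le\exp\Big\{C\ell-\inf_{A\cap\mathcal F}\big[(1-\eta)\mathcal E+\mathrm{pen}\big]\Big\}+e^{-cn^{3/4}}.$$

**Proof.** We first show that, whp,

$$\langle\varepsilon,s-s_0\rangle\le C\sqrt{d+\ell}\,(\|s-s_0\|+1)\quad\text{for all }s\in\mathcal F. \tag{8}$$

For fixed $(p,\tau,k_0,\dots,k_p)$, let $X$ be the full design matrix, $P$ the projection onto its range, and $\rho=(\mathrm{Id}-P)s_0$. The left side of (8) is at most $\|P\varepsilon\|\|s-s_0\|+|\langle\varepsilon,\rho\rangle|$, and $\|\rho\|\le\|s-s_0\|$. The bounds $\|P\varepsilon\|\le C\sqrt{d+\ell}$ and $|\langle\varepsilon,\rho\rangle|\le C\sqrt\ell\|\rho\|$ fail with probability below any prescribed power of $1/n$, if $C$ is large.

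Group together the configurations that have the same $p$ and $k_j$, the same allocation of design points to segments, and locations in the same grid intervals of length $n^{-10}$. Since $p$ is bounded, there are polynomially many groups. Within a group the projections differ by $O(n^{-8})$, by (F3) and (F6). A union bound over one representative of each group proves (8).

It follows that

$$\Lambda(s)e^{(1-\eta)\|s-s_0\|^2/2}\le\exp\{C(d+\ell)-\eta\|s-s_0\|^2/4\}.$$

The eigenvalues of $X^\top X$ are at least $cn/d$, and there are between $d$ and $rd$ coefficients. The integral of the right side against the coefficient prior is thus at most $e^{C(d+\ell)}(n/d)^{-d/2}$. Also $\prod_j\lambda(k_j)\le e^{Cd-bd\log d}$, because $\sum_jk_j\log(d/k_j)\le d\log(p+1)$.

Each vector $(p,k_0,\dots,k_p)$ therefore contributes at most $e^{C(d+\ell)-\eta H(d)}\le e^{C\ell}$ to $\int_{\mathcal F}\Lambda e^{(1-\eta)\mathcal E}d\Pi$. There are polynomially many such vectors. Together with (7), this proves the lemma. ∎

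**Lemma 5.5.** *Let $\delta>0$ and $s_0\in\mathcal H^\beta(\delta)$. Let $K\to\infty$ with $K=o(\sqrt{n/\ell})$, and put $u=\delta/(32K)$. The following hold uniformly over $s\in\mathcal F$ with $\mathcal E(s)\le K\ell$.*

*(a) Each true change-point $\tau_j^0$ has exactly one change-point of $s$ within distance $u$, and the jump of $s$ there is $\Delta_j^0+o(1)$.*

*(b) Every other jump of $s$ has modulus at most $C(K^{-\beta}+K\sqrt{\ell/n})$.*

**Proof.** We have $d\le8K$, so every cell is longer than $4u$. Also $\|s-s_0\|/\sqrt{nu}\le CK\sqrt{\ell/n}\to0$.

(a) Put $x=\tau_j^0$. Suppose that $[x-u,x+u]$ contains no endpoint of a cell. Then (F2), applied on either side of $x$, gives both $s(x)=s_0(x-)+o(1)$ and $s(x)=s_0(x+)+o(1)$, which is impossible. So it contains exactly one endpoint $x'$. Applying (F2) on $(x-2u,x-u)$ and $(x+u,x+2u)$ gives $s(x'\pm)=s_0(x\pm)+o(1)$. Splines are continuous, so $x'$ is a change-point.

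(b) Let $x$ be another change-point of $s$. On $[x-u,x+u]$, the truth is within $Cu^\beta$ of one polynomial $g$. Apply (F2) to $s-g$ on each side of $x$. ∎

### 5.3. Proof of Theorem 3.1

Put $N=n^{1/(2r+1)}$.

*Step 1: contraction.* We show that the posterior concentrates on

$$\mathcal G=\{d\le N\ell^2,\ \|s-s_0\|^2\le N\ell^4\}.$$

This gives the contraction rate and the upper bound for $p$. The argument is the usual one of Ghosal and van der Vaart (2007).

Lemma 5.3, with the true locations and $k_j=\lceil N\rceil$, gives $\mathcal M\ge e^{-CN\ell}$ whp. By (7) we may discard $\{d>N\ell^2\}$. We may then discard parameters with a coefficient larger than $n^A$ in modulus, since their prior mass is at most $e^{-cn}$.

The remaining vectors $(s(t_i))_i$ are covered by $e^{CN\ell^3}$ Euclidean balls of radius $1/n$. Indeed, first fix $p$, the $k_j$ and the allocation of design points. On a segment with at least two design points, the values are $n^C$-Lipschitz in the endpoints and coefficients, which we discretize. On a segment with one design point, we discretize the value itself.

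A union bound now gives $\langle\varepsilon,s-s_0\rangle\le C\sqrt{N\ell^3}(\|s-s_0\|+1)$ for all these $s$, whp. Hence $\Lambda(s)\le e^{-N\ell^4/4}$ when $\|s-s_0\|^2>N\ell^4$, which proves the claim.

*Step 2: few change-points force a long segment.* Fix a closed interval $U_0$, in the interior of a true segment, on which $s_0^{(r)}$ has no zero. Call $(I,k)$ *typical* if its cell length satisfies $\ell^{-3}\le Nh\le\ell^2$.

On $\mathcal G$, the cells shorter than $\ell^{-3}/N$ have total length at most $1/\ell$. If a cell meets $U_0$ in an interval $U$ longer than $\ell^2/N$, then $\|s-s_0\|_U^2\ge cN\ell^{4r}|U|$ by Lemma 5.1. These intervals have total length $O(\ell^{4-4r})$. At most two other cells longer than $\ell^2/N$ meet $U_0$. So typical segments cover at least half of $U_0$.

Put $m=\lceil\ell^{6r+8}\rceil$. Call $(I,k)$ *long* if it is typical and has $(m+1)\lceil\ell^2\rceil+2$ consecutive cells inside $U_0$. A typical segment that is not long meets $U_0$ in length at most $C\ell^{6r+12}/N$. If $s\in\mathcal G$ has no long segment, it follows that $p+1\ge cN\ell^{-6r-12}$.

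It remains to show that the parameters in $\mathcal G$ with a long segment have vanishing posterior mass. By (F1), (F2) and $N\ell^4/(nh)\to0$, there is a constant $R\ge\|s_0\|_\infty+1$ that bounds all coefficients on typical segments of all $s\in\mathcal G$.

*Step 3: shifting the knots of some block improves the fit.* A *block* is an interval $V=(x,x+(m+1)h]\subset U_0$ with $\ell^{-3}\le Nh\le\ell^2$. Divide it into consecutive intervals $V_1,V_2,V_3$ of lengths $h/2$, $mh$, $h/2$. Let $\mathrm{RSS}(I,k)$ be the residual sum of squares of the data in $I$ on the splines of $(I,k)$. Define

$$\Gamma=\mathrm{RSS}(V,m+1)-\mathrm{RSS}(V_1,1)-\mathrm{RSS}(V_2,m)-\mathrm{RSS}(V_3,1).$$

Let $P$ be the projection for the undivided fit and $P'$ the projection for the divided fit. Let $\rho,\rho'$ be the corresponding residuals of $s_0$ on $V$. With all vectors restricted to $V$,

$$\Gamma=\|\rho\|^2-\|\rho'\|^2+2\langle\varepsilon,\rho-\rho'\rangle+\varepsilon^\top(P'-P)\varepsilon .$$

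Put $z=nh^{2r+1}$, so that $\ell^{-6r-3}\le z\le\ell^{4r+2}$. Lemma 5.2 gives $\|\rho\|^2-\|\rho'\|^2=O(z)$. The ranks of $P$ and $P'$ differ by $2r-1$. Thus $\mathbb E\Gamma=O(z+1)$.

By Lemma 5.2 again, on $V_2$ the vector $\rho-\rho'$ is within $C\sqrt z$ of

$$h^rs_0^{(r)}(t)\Big[\omega\Big(\frac{t-x}h\Big)-\omega\Big(\frac{t-x}h-\frac12\Big)\Big].$$

Since $\omega$ is not $\frac12$-periodic, this function has squared norm at least $cmz$ on $V_2$. The linear and quadratic terms of $\Gamma$ are uncorrelated, so $\operatorname{Var}\Gamma\ge4\|\rho-\rho'\|^2\ge cmz$.

Let $Y$ be $\Gamma$ standardized to mean zero and variance one. It has degree two in Gaussian variables, so $\mathbb EY^4\le81$ by hypercontractivity (Janson, 1997, Chapter 5). Hölder's inequality gives $\mathbb E|Y|\ge1/9$, and hence $\mathbb EY_+\ge1/18$. The Paley–Zygmund inequality then gives $\mathbb P(Y\ge1/36)\ge36^{-2}$. Our choice of $m$ ensures $\sqrt{mz}/(z+\ell^2)\to\infty$ uniformly. Therefore

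$$\mathbb P(\Gamma\ge3\ell^2)\ge36^{-2}.$$

Disjoint blocks are independent. So a fixed run of $\lceil\ell^2\rceil$ consecutive blocks with a common $h$ contains one with $\Gamma\ge3\ell^2$, except with probability $e^{-c\ell^2}$. With a similar exceptional probability, the projection of $\varepsilon$ in each of the four fits of each block in the run has squared norm at most $4m$.

A run is determined by its starting point $x_0$ and by $h$. The relevant lines $x_0+jh/2=t_i$, together with a grid of mesh $n^{-10}$, divide the possible $(x_0,h)$ into polynomially many groups, counting edges and vertices separately. In each group the allocation of design points is constant, and the projections vary by $O(n^{-8})$ by (F6). A union bound gives an event $\Omega_n$, of probability tending to one, on which:

- $\max_i|\varepsilon_i|\le\ell$;
- **every** run contains a *good* block, meaning one with $\Gamma\ge2\ell^2$ whose four noise projections have squared norm at most $5m$.

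The rest of the proof is deterministic on $\Omega_n$.

*Step 4: a good block improves the marginal likelihood.* With $s_\theta$ denoting the spline (2), define

$$Z_R(I,k)=\int_{\|\theta\|_\infty\le R}e^{-\|y-s_\theta\|_I^2/2}\prod_l\varphi(\theta_l)\,d\theta,\qquad W(I)=\sum_k\lambda(k)Z_\infty(I,k).$$

Let $W_5(I)$ be the Lebesgue integral, over four ordered points of $I$, of the product of $W$ over the five resulting intervals. We claim that every long $(I,k)$ satisfies

$$\lambda(k)Z_R(I,k)\le n^Ce^{-\ell^2}W_5(I). \tag{9}$$

Such a segment contains a good block $V=(x,x+(m+1)h]$ made of its own cells, with at least one cell on either side. Let $(I_-,k_-)$ and $(I_+,k_+)$ be the parts to the left and right of $V$.

First, cutting at the ends of $V$ costs only a power of $n$:

$$Z_R(I,k)\le n^CZ_{R+1}(I_-,k_-)\,Z_R(V,m+1)\,Z_{R+1}(I_+,k_+). \tag{10}$$

Indeed, the bases of the three parts are restrictions of the basis of $(I,k)$, and each cut duplicates $r-1$ coefficients. On the right side, restrict each copy in $I_\pm$ to lie within $n^{-2}$ of its counterpart in $V$. Each restriction has prior probability at least $cn^{-2}$. The sum of squares changes by $O(\ell/n)$. This proves (10).

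Next consider any of the four fits in $\Gamma$. Let it have $q\le m+r$ coefficients, design matrix $X$ and least squares estimate $\hat\theta$. Completing the square gives

$$Z_R=e^{-\mathrm{RSS}/2}(2\pi)^{q/2}\det(X^\top X)^{-1/2}\;\mathbb E\Big[\mathbf 1(\|\vartheta\|_\infty\le R)\prod_l\varphi(\vartheta_l)\Big],$$

where $\vartheta\sim N(\hat\theta,(X^\top X)^{-1})$. All coefficients of the constant function $s_0(x)$ equal $s_0(x)$. By (F3) and the definition of a good block, the Euclidean distance from $\hat\theta$ to this constant vector is at most

$$C\big(m^{3/2}h+\sqrt{m/(nh)}\big)\le n^{-c}.$$

For small $c$, the vector $\vartheta$ is within $n^{-c}$ of $\hat\theta$ except with probability $e^{-n^c}$. Now $q$ is at most a power of $\ell$, and $\varphi$ is bounded, positive and locally Lipschitz. So the expectation equals $\varphi(s_0(x))^q(1+o(1))$.

By (F3), the determinants for $(V,m+1)$ and $(V_2,m)$ are, up to factors $1+o(1)$,

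$$((n+1)h)^{m+r}\det G_{m+1}\quad\text{and}\quad((n+1)h)^{m+r-1}\det G_m .$$

Deleting the last row and column of $G_{m+1}$ leaves a matrix that dominates $G_m$, and the Schur complement is at least $c$. Hence $\det G_{m+1}\ge c\det G_m$. The two one-cell fits have determinants at most $n^C$. The divided fit has only $2r-1$ more coefficients than the undivided one. Consequently

$$Z_R(V,m+1)\le n^Ce^{-\Gamma/2}Z_R(V_1,1)\,Z_R(V_2,m)\,Z_R(V_3,1). \tag{11}$$

Since $k=k_-+m+1+k_+\le n$, regularity of $\lambda$ gives

$$\lambda(k)\le n^C\lambda(k_-)\lambda(1)\lambda(m)\lambda(1)\lambda(k_+). \tag{12}$$

Finally, each of the four new endpoints can move through a one-sided interval of length $n^{-10}$ without changing the allocation of design points. The coefficients are bounded by $R+1$, so this changes each of the five integrals by a factor $1+o(1)$. Multiply (10)–(12) and integrate over these four intervals. This proves (9).

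*Step 5: summation.* Put $w_p=\pi(p)\,p!\,n^{-\alpha p}$. The posterior probability of $p$ change-points is proportional to

$$A_p=w_p\int_{0<\tau_1<\dots<\tau_p<1}\prod_{j=0}^pW(I_j)\,d\tau .$$

Let $A_p'$ be the part of $A_p$ coming from parameters in $\mathcal G$ with a long segment. It vanishes unless $p<n$.

Sum over the index $j$ of a long segment and its at most $n$ possible values of $k$, and apply (9). Replacing $W(I_j)$ by $W_5(I_j)$ gives exactly the integral with $p+4$ change-points. Regularity of the law of $p+1$ gives $w_p\le n^Cw_{p+4}$ for $p<n$. Thus

$$A_p'\le(p+1)n^Ce^{-\ell^2}\frac{w_p}{w_{p+4}}A_{p+4}\le n^{C}e^{-\ell^2}A_{p+4}.$$

On $\Omega_n$ we obtain $\sum_pA_p'/\sum_pA_p\le n^Ce^{-\ell^2}\to0$. By Steps 1 and 2, the theorem follows. ∎

### 5.4. Proof of Theorem 3.2

Take $\beta=r$ in $k_n$, and put $\mu=(r+b)/(2r+1)$. If $d/k_n\to x\in[0,\infty)$, then $H(d)/(k_n\ell)\to\mu x$. For a configuration $\tau$ put $F_j=c_r|I_j|^{2r}\int_{I_j}(s_0^{(r)})^2$. Elementary minimization gives

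$$\inf_{x_0,\dots,x_p>0}\sum_j\Big(\frac{F_j}{2x_j^{2r}}+\mu x_j\Big)=\gamma J(\tau), \tag{13}$$

where $\gamma>0$ depends only on $r$ and $b$.

For $\tau\in\mathcal T$ and $x_j>0$, take $k_j=\lceil x_jk_n\rceil$ and use the spline $g$ of Lemma 5.2 on each segment. Its coefficients are bounded, and $\mathcal E/(k_n\ell)$ tends to the sum in (13). The penalty is $O(\ell)$. By Lemmas 5.3 and 5.4, for every $\eta>0$ the posterior concentrates on

$$A_n=\{s\in\mathcal F:\ \mathcal E(s)\le\gamma(J^*+\eta/2)k_n\ell\}.$$

By Lemma 5.5, every $s\in A_n$ has a change-point within $o(1)$ of each true one.

Take any sequence $s_n\in A_n$. Pass to a subsequence along which $p$ is constant, the locations tend to some $\tau$, and $k_j/k_n\to x_j\in[0,\infty)$. Compute $F_j$ from the limit $\tau$.

If $x_j=0$ and $F_j>0$, Lemma 5.1 gives $\|s_n-s_0\|^2\ge cnk_j^{-2r}\gg k_n\ell$, which is impossible on $A_n$. If $x_j>0$, remove from the $j$th segment the at most $p_0$ cells with a true change-point in their interior. Apply Lemma 5.2 to the remaining runs of cells within each true segment. The squared error on the $j$th segment is then at least $(F_jx_j^{-2r}-o(1))k_n\ell$.

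By (13), $\liminf\mathcal E(s_n)/(k_n\ell)\ge\gamma J(\tau)$, so $J(\tau)\le J^*+\eta/2$. Since $J$ is continuous, $J\le J^*+\eta$ on $A_n$ for large $n$. This proves the main assertion.

By Hölder's inequality, splitting a segment $I=(a,a']$ at $x$ strictly decreases $J$ unless

$$\int_a^x(s_0^{(r)})^2=\frac{x-a}{|I|}\int_I(s_0^{(r)})^2 .$$

If this equality holds for all $x$ in an open subinterval of a true segment, differentiation shows that $|s_0^{(r)}|$ is constant there.

In case (a), it follows that $J^*<J(\tau^0)$. For small $\eta$, the main assertion then excludes every configuration with $p\le p_0$.

In case (b), suppose that configurations in $\mathcal T$ with $p+1<1/(2\delta)$ had $J\to J^*$. A subsequence converges to a configuration with a segment longer than $2\delta$. Choose a point of that segment, at distance more than $\delta$ from its ends, where splitting strictly decreases $J$. Adding this point to the late terms of the subsequence gives elements of $\mathcal T$ with $J<J^*$, a contradiction. So the infimum of $J$ over those configurations exceeds $J^*$, and (b) follows. ∎

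### 5.5. Proofs of Theorem 3.3 and Corollary 3.4

**Part (a).** There are $M,M'$ and a subsequence along which $Q_n(M\kappa_n)\le M'k_n\ell$. Let $s_0=Lf$, with $f$ from Lemma 5.1(b) and $L\ge1$ to be chosen. Put $K=L^{2/(2\beta+1)}k_n$, so that $nL^2K^{-2\beta}=K\ell$. In this part, $c$ and $C$ do not depend on $L$ or $\eta$, although terms written $O(\ell)$ may.

Let $s^*$ minimize $\mathcal E$ over $\mathcal F\cap\{p=0\}$. Denote its number of cells by $k^*$ and its value by $\mathcal E^*$. By (F5), $\mathcal E^*\le CK\ell$. Lemma 5.1 and $H(d)\ge d\ell/8$ then give $cK\le k^*\le CK$. By (F1) and (F2), the coefficients of $s^*$ are at most $C(L+K\sqrt{\ell/n})$. This is bounded in $n$ because $\beta\ge1/2$.

Construct $s'$ with one change-point at the knot $x=\lceil k^*/2\rceil/k^*$. On $(x,1]$, where $s_0=0$, use the zero spline with one cell. On $(0,x]$ use $s^*$, with $\pm2M\kappa_n$ added to the last $r$ coefficients. Choose the sign so that the jump has modulus at least $2M\kappa_n$.

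The addition affects only $r$ cells. Its squared norm is at most $CM^2\kappa_n^2n/k^*\le CM^2k_n^2\ell/K$. Since $\|s^*-s_0\|^2\le CK\ell$, we get

$$\|s'-s_0\|^2\le\|s^*-s_0\|^2+C(M+M^2)k_n\ell .$$

On the other hand, $H(d(s'))=(\frac12+o(1))H(k^*)$. Therefore

$$\mathcal E(s')\le\mathcal E^*-cK\ell+C(M+M^2)k_n\ell .$$

The penalty term in Lemma 5.3 is at most $M'k_n\ell$. Since $\mathcal E^*=o(n^{3/4})$, Lemmas 5.3 and 5.4 give, whp,

$$\log\Pi_n(p=0|\mathcal D_n)\le2\eta\mathcal E^*-cK\ell+C(M+M^2+M')k_n\ell+O(\ell).$$

Choose $\eta$ small and then $L$ large. The right side tends to $-\infty$.

**Part (b).** There are $x_0,c_0>0$ and a subsequence along which $Q_n(x_0)\ge c_0\sqrt{n\ell}$. Let $s_0=w\mathbf 1(t>1/2)$, with $w>0$ to be chosen. Here $c$ and $C$ do not depend on $w$.

Take $p=0$ and $k=\lceil w\sqrt{n/\ell}\rceil$. Give coefficient $w$ to the B-splines that do not vanish identically on $(1/2,1]$, and coefficient zero to the others. This spline equals $s_0$ outside $r$ cells. So $\mathcal E\le C(w^2n/k+k\ell)\le Cw\sqrt{n\ell}$, and Lemma 5.3 gives $\log\mathcal M\ge-Cw\sqrt{n\ell}$ whp.

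Now let $s\in\mathcal F$ have $p\ge1$. If $|\Delta_1(s)|\le x_0$, then $\mathrm{pen}(s)\ge c_0\sqrt{n\ell}$. Otherwise $|s|$ exceeds $x_0/2$ somewhere on a cell adjacent to $\tau_1$, and that cell has length at least $\delta/d$. For $w$ small relative to $x_0$, (F2) gives $\|s-s_0\|^2\ge cx_0^2n/d$. Hence

$$\mathcal E(s)\ge cx_0^2n/d+d\ell/8\ge cx_0\sqrt{n\ell}.$$

By Lemma 5.4, $\mathcal M(p\ge1)/\mathcal M\to0$ in probability if $w$ is small enough.

**Part (d).** For $\beta=1/2$ we have $\kappa_n=1$ and $k_n\ell=\sqrt{n\ell}$, so (C1) and (C2) are incompatible. Apply (a) and (b). For $\beta<1/2$, use $\mathcal H^{1/2}(\delta)\subset\mathcal H^\beta(\delta)$.

**Part (c).** As just noted, the conditions force $\beta>1/2$. Thus $k_n\ell=o(\sqrt{n\ell})$. By (C2), $R_n:=\sum_jQ_n(|\Delta_j^0|)$ is also $o(\sqrt{n\ell})$.

Apply Lemma 5.3 to the approximant from (F5), with the true locations and $k_j=\lceil k_n\rceil$. Its jumps tend to the true jumps. By (4) and Lemma 5.4, the posterior concentrates on a set

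$$A_n=\{s\in\mathcal F:\ \mathcal E(s)/2+\mathrm{pen}(s)\le Ck_n\ell+(1+o(1))R_n\}. \tag{14}$$

Lemma 5.5 applies on $A_n$. Each true change-point is matched, and by (4) the matched change-points carry a total penalty $(1+o(1))R_n+o(1)$. If $S$ is the total penalty of the unmatched ones, then

$$\mathcal E(s)/2+S\le Ck_n\ell+o(R_n).$$

Suppose that $s\in A_n$ has an unmatched change-point. Its jump is $o(1)$, so monotonicity of $Q_n$ gives $R_n\le p_0S$. The term $o(R_n)$ can therefore be absorbed on the left, and $\mathcal E(s)+S\le Ck_n\ell$.

Apply Lemma 5.5 again, now with $K=Ck_n$. The unmatched jump is at most $C(k_n^{-\beta}+\kappa_n)\le M\kappa_n$ for a constant $M$. Hence $Q_n(M\kappa_n)\le S\le Ck_n\ell$, contradicting (C1). So $p=p_0$ on $A_n$ for large $n$. ∎

**Corollary 3.4.** The three equivalences follow by substitution in (C1) and (C2), using $\kappa_n=k_n^{1/2-\beta}$. In each case (4) holds whenever (C2) does. The penalty $e^{1/x}$ satisfies (C1), (C2) and (4) for all $\beta>1/2$. For it $R_n=O(1)$, so (14) gives $\|s-s_0\|_n^2\le Ck_n\ell/n$, which is the stated rate. ∎

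### 5.6. Proof of Theorem 3.5

Let $\mathcal S_k=\operatorname{span}(\psi_1,\dots,\psi_k)$. Say that $f\in C^q[0,1]$ has *type* $(k',k'')$ if its restrictions to the two halves of $[0,1]$, rescaled to $[0,1]$, lie in $\mathcal S_{k'}$ and $\mathcal S_{k''}$. Let $\mathcal W$ be the linear space of functions having some type.

*Step 1: a lower bound with one change-point.* Let $s_0$ have type $(k',k'')$, with $\lambda(k')\lambda(k'')>0$. Move the coefficients and the location $1/2$ by at most $n^{-1/2}$. These parameters have $\Pi$-mass at least $cn^{-(k'+k''+1)/2}$.

Moving the location composes $s_0$ with a time change within $n^{-1/2}$ of the identity. Since $s_0$ is Lipschitz, all these parameters satisfy $\|s-s_0\|\le C$. Jensen's inequality, as in Lemma 5.3, gives

$$\mathcal M(p=1)\ge n^{-\alpha-(k'+k''+2)/2}\quad\text{whp}. \tag{15}$$

*Step 2: an upper bound with none.* If $s_0$ is continuous and $s_0\notin\mathcal S_D$, then

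$$\mathcal M(p=0)=O_P(n^{-D/2}). \tag{16}$$

Uniformly over $s\in\mathcal S_D$ we have $\|s-s_0\|^2\ge cn$ and $\langle\varepsilon,s-s_0\rangle\le O_P(1)\|s-s_0\|$. So the dimensions $k\le D$ contribute at most $e^{-cn}$ whp.

For $k>D$, let $P$ be the projection onto $\mathcal S_D$ on the design, and put $P^\perp=\mathrm{Id}-P$. Then

$$\Lambda(s)=e^{\|P\varepsilon\|^2/2}\;e^{-\|P(s-s_0-\varepsilon)\|^2/2}\;e^{\langle\varepsilon,P^\perp(s-s_0)\rangle-\|P^\perp(s-s_0)\|^2/2}. \tag{17}$$

The first factor is $O_P(1)$. The integral of the second against the prior of $\theta_1,\dots,\theta_D$ is at most $Cn^{-D/2}$, whatever the other coefficients are. This holds because the densities are bounded and the Gram matrix divided by $n$ has a positive definite limit. The third factor does not depend on $\theta_1,\dots,\theta_D$ and has expectation one. Its prior integral over $k>D$ and the other coefficients is therefore $O_P(1)$. This proves (16).

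*Step 3: a dense set of failures.* Let $g\in\mathcal W$ have type $(k_0,k_0)$, with $\lambda(k_0)>0$. Take $K\ge k_0$ with $\lambda(K)>0$. Let $\mathcal W_-$ and $\mathcal W_+$ be the spaces of functions of type $(K,K)$ that vanish on the right half and on the left half, respectively. Smoothness at $1/2$ imposes $q+1$ linear constraints, so each space has dimension at least $K-q-1$.

Put $D=K+k_0+3+\lceil2\alpha\rceil$. For large $K$,

$$\dim(\mathcal W_-\oplus\mathcal W_+)\ge2(K-q-1)>D .$$

So one of the two spaces contains a function $w\notin\mathcal S_D$. Then $g+xw\notin\mathcal S_D$ for all but at most one real $x$, while $g+xw$ has type $(K,k_0)$ or $(k_0,K)$. By (15) and (16), $\Pi_n(p=0|\mathcal D_n)\to0$ in probability under $g+xw$. Truths with this property are therefore dense in $\mathcal W$.

*Step 4: category.* For fixed $n$, the map $f\mapsto\mathbb E_f\Pi_n(p=0|\mathcal D_n)$ is continuous in the supremum norm. The sets

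$$O_j=\{f:\ \mathbb E_f\Pi_n(p=0|\mathcal D_n)<1/j\ \text{ for some }n\ge j\}$$

are thus open. By Step 3, their traces on the closure $\overline{\mathcal W}\subset C^q[0,1]$ are dense in $\overline{\mathcal W}$. By Baire's theorem, (6) holds on a dense $G_\delta$ subset of $\overline{\mathcal W}$.

Suppose that $\bigcup_k\mathcal S_k$ is dense in $C^q[0,1]$. The map sending an element of this space to its derivatives of orders $0,\dots,q$ at an endpoint is then onto $\mathbb R^{q+1}$, so it has a linear right inverse. Given $f\in C^q$, approximate its two halves separately, and use this right inverse to correct the small mismatch at $1/2$. This shows that $\overline{\mathcal W}=C^q[0,1]$.

If this holds for every $q$, then $O_j$ meets every $C^q$ ball in a non-empty open set, and that set contains a $C^\infty$ function. So $O_j\cap C^\infty$ is open and dense in the Fréchet space $C^\infty[0,1]$, and Baire's theorem applies again. ∎

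### 5.7. Proof of Proposition 3.6

Put $t_*=-1/15$. Let $T$ be the Chebyshev polynomial of degree $k$ of an interval $I$, with supremum norm one on $I$. Then $\varrho^k/2\le|T(t_*)|\le\varrho^k$, where $\varrho=5/3$ for $I=[0,1]$, and $\varrho=3$ for both $I=[0,1/5]$ and $I=[1/5,1]$.

On each of the two shorter intervals, $(1-T(t)/T(t_*))/(1+15t)$ is a polynomial of degree $k-1$ within $2\cdot3^{-k}$ of $s_0$. Its Legendre coefficients are bounded. Take $k=\lceil\ell/(2\log3)\rceil$. Move the $2k$ coefficients by at most $n^{-1/2}k^{-2}$ and the location $1/5$ by at most $n^{-1/2}$. Then $\|s-s_0\|\le C$, and the argument for (15) gives, whp,

$$\log\mathcal M(p=1)\ge-(1+o(1))\frac{\ell^2}{2\log3}\ge-0.46\,\ell^2 .$$

Now let $D=\lfloor0.95\,\ell\rfloor$ and $g\in\mathcal S_D$. The polynomial $(1+15t)(s_0-g)$ has degree at most $D$ and equals one at $t_*$. By the extremal growth property of Chebyshev polynomials, its supremum norm on $[0,1]$ is at least $(3/5)^D$. By Markov's inequality for derivatives, its modulus is at least half that value on an interval of length $1/(4D^2)$. Since $1.9\log(5/3)<1$,

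$$\|s_0-g\|^2\ge cnD^{-2}(3/5)^{2D}\ge n^c .$$

Uniformly in $g$, the noise term is at most $O_P(\sqrt D)\|s_0-g\|$. So the dimensions $k\le D$ contribute at most $\exp(-n^c/4)$ to $\mathcal M(p=0)$, whp.

For $k>D$ use (17). Because $D=O(\ell)$, the Gram matrix of $\psi_1,\dots,\psi_D$ divided by $n$ differs from the identity by $o(1)$ in operator norm. Also $\|P\varepsilon\|^2=O_P(D)$. These dimensions therefore contribute at most $n^{-D/2}e^{O_P(D)}$. Hence $\log\mathcal M(p=0)\le-0.47\,\ell^2$ whp, and the proposition follows. ∎
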